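# On the K-User Gaussian Interference Channel with Partial Unidirectional Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the two-user symmetric Gaussian Interference Channel (IC), each bit passed from one encoder to the other adds one bit to the high-SNR sum-rate, until the gain saturates. This paper determines how far that exchange rate extends to $K$ users. The direct links have strength SNR and the cross links have strength $\mathrm{SNR}^\alpha$. Encoder $j$ may talk to encoder $i$ only if $j<i$, over links of total multiplexing gain $\beta$. For even $K$, almost all constant channel gains, and the best placement of the links, the sum Generalized Degrees of Freedom (GDOF) is found for all $\alpha$ and $\beta$. Below saturation, one additional GDOF costs exactly $2-2/K$ units of cooperation if $\alpha<2/3$, and one unit if $\alpha>2$. Two-way conferencing cannot lower these costs. The weak-interference scheme uses a star network and aligns signals on the inverse of the channel matrix. Its dependence on the arithmetic of the gains is unavoidable: for even $K\ge8$ and $0<\alpha\le1/2$, the star network at its saturation point has strictly smaller GDOF for all rational gain matrices outside an algebraic hypersurface.

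## I. Introduction

A transmitter that learns part of another user's message can neutralize the interference it causes, or relay it. With two users, one link connects the only interferer to the only victim. With more users, every signal has several victims. If the links are unidirectional, there is a further obstacle: no encoder can collect everyone's data and then answer everyone.

***Prior Works.*** Bagheri, Motahari, and Khandani [1] found the GDOF of the two-user symmetric IC with a unidirectional link, extending [2]. The two-user theory was later extended to arbitrary gains and two-way links [3], and to finite-precision channel knowledge [4]. For $K$ users with identical cross gains, the GDOF is known without cooperation [5] and with unlimited unidirectional cooperation [6].

For generic gains, rate-limited cooperation was studied at $\alpha=1$ with two-way links [7], [8]. The closest result is that of Kananian, Maddah-Ali, and Khalaj [8]. For even $K$, they show that it is optimal for one node to collect all signals and answer all other nodes. Their converse splits the users into two halves. That idea is used below, but their scheme needs links in both directions.

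***Contribution.*** For even $K$ and almost all gains, the best unidirectional network of total multiplexing gain at most $\beta$ is shown to have sum GDOF

$$
D_K(\alpha,\beta)=\min\Big\{K\max(\alpha,1-\alpha)+\frac{K\beta}{2(K-1)},\ \ \frac K2\max(2-\alpha,\alpha),\ \ K+\beta\Big\}.\tag{1}
$$

For $K=2$, this is the formula of [1, Theorem 3]. Its two unit slopes in $\beta$ behave differently as $K$ grows. The relaying slope stays at one, while the neutralization slope decreases to one half.

The main construction attains the first term of (1) with no return link. Each cooperative symbol is designed so that it reveals the total cooperative interference at its own receiver. The constellations come from real interference alignment [9], [10]. Alignment on an inverse channel matrix appeared earlier for two-hop networks [11].

For even $K\ge8$ and $0<\alpha\le1/2$, it is also proved that no code attains the saturation point on the same network if the gains are rational and avoid a certain hypersurface. Etkin and Ordentlich [12] found a loss at rational gains for $\alpha=1$ without cooperation. Here the loss occurs in a regime where treating interference as noise is GDOF-optimal without cooperation.

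Section II gives the model. Sections III and IV treat weak and strong interference, and Section V combines them. Section VI concerns rational gains, and Section VII concludes.

***Notation.*** Logarithms are binary, $C(P)=\frac12\log(1+P)$, and $x^+=\max(x,0)$. A set used as a subscript selects a subvector or submatrix. The complement of $A$ is $\bar A$.

## II. System Model

### A. Channel and Conference

Let $K=2m$, $F=\{1,\dots,m\}$, $L=\{m+1,\dots,K\}$, and $\rho=\sqrt{\mathrm{SNR}}$. For $\alpha\ge0$, receiver $i$ observes

$$
y_i=\rho\, g_{ii}x_i+\rho^\alpha\sum_{j\ne i}g_{ij}x_j+z_i ,
$$

where the noises are i.i.d. $\mathcal N(0,1)$. Every codeword of length $n$ satisfies $\|x_i\|^2\le n$. The real matrix $\mathbf G=(g_{ij})$ is constant and known to all nodes. It is called *regular* if all its minors are nonzero.

The messages $W_i$ are independent and uniform. A *network* has, for each $j<i$, a noiseless link from encoder $j$ to encoder $i$ of capacity $\beta_{ji}C(\rho^2)$, with $\beta_{ji}\ge0$. Its *load* is $\sum_{j<i}\beta_{ji}$. The conference precedes transmission. The *view* $V_i$ consists of $W_i$ and everything encoder $i$ receives. Its codeword and its outgoing messages are functions of $V_i$.

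The sum-capacity $C_{\rm sum}$ is defined with average error probability. The upper and lower limits of $C_{\rm sum}/C(\rho^2)$ as $\rho\to\infty$ are denoted by $\overline d$ and $\underline d$.

The *star* $\mathcal S(\gamma)$ has the links $j\to m$ for $j<m$ and $m\to i$ for $i>m$, each of multiplexing gain $\gamma$. Its load is $(K-1)\gamma$. The nodes other than $m$ are its *leaves*.

### B. Constellations

**Lemma 1.** *Almost every $(\xi,\theta)\in\mathbb R^k\times\mathbb R$ is good in the following sense. For all $\gamma,\epsilon>0$ there are finite sets $\mathcal A\subset\mathcal B\subset\mathbb R$, depending on $\rho$ and bounded uniformly in $\rho$, such that for large $\rho$:*

*(a) $\rho^{\gamma/2-\epsilon}\le|\mathcal A|\le|\mathcal B|\le\rho^{\gamma/2}$.*

*(b) Every sum of at most $K$ numbers of the form $a$ or $\xi_l a$, with $a\in\mathcal A$, lies in $\mathcal B$.*

*(c) The numbers $b+\theta b'$, $(b,b')\in\mathcal B^2$, are distinct, and their minimum distance $\Delta$ satisfies $\rho^\gamma\Delta\to\infty$.*

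*Proof:* Let $\mathcal T_\ell$ be the set of monomials in $\xi$ with all exponents less than $\ell$. Let $f_1,\dots,f_D$ be the $D=2(\ell+1)^k$ monomials in $\mathcal T_{\ell+1}\cup\theta\mathcal T_{\ell+1}$. They are linearly independent analytic functions, and one of them is $1$. By the Kleinbock–Margulis theorem [13, Theorem A], for almost every $(\xi,\theta)$ and every $\ell$ there is $c>0$ such that

$$
\Big|\sum_{l}q_lf_l\Big|\ge c\,\|q\|_\infty^{-D}\qquad\text{for all nonzero }q\in\mathbb Z^D .
$$

Put $Q=\lfloor\rho^{\gamma/(D+2)}\rfloor$ and, with integer $q_f$,

$$
\mathcal A=\Big\{\frac1Q\sum_{f\in\mathcal T_\ell}q_ff:0\le q_f<Q\Big\},\qquad
\mathcal B=\Big\{\frac1Q\sum_{f\in\mathcal T_{\ell+1}}q_ff:0\le q_f<KQ\Big\}.
$$

Boundedness and (b) are immediate. Property (c) follows from $\Delta\ge cK^{-D}Q^{-D-1}$. Since $|\mathcal A|=Q^{\ell^k}$ and $|\mathcal B|=(KQ)^{D/2}$, property (a) holds if $\ell$ is large enough. ∎

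The number $\gamma$ is called the *width*. Symbols of width zero are set to $0$. Property (c) gives the following decoding rule. Suppose $b+\theta b'$ is received with a gain of order $\rho^e$, where $e\ge\gamma$, together with the noise and other terms of size $O(\rho^{e-\gamma})$. Then both $b$ and $b'$ can be recovered with error probability tending to zero.

An *ordinary symbol* is an element of $\mathcal A+\theta\mathcal A$, where $\xi$ lists the entries of $\mathbf G$. By Fubini's theorem, a suitable $\theta$ exists for almost every $\mathbf G$. By (b), sums $\sum_jg_{ij}w_j$ of ordinary symbols of equal width obey the same decoding rule.

The schemes below operate symbol by symbol on independent uniform data symbols. If the symbol error probability tends to zero, independent random outer codes achieve $(1-o(1))\log|\mathcal X|-1$ for a user with data alphabet $\mathcal X$, by Fano's inequality. Letting $\epsilon\to0$, a data symbol from $\mathcal A$ contributes $\gamma/2$ to $\underline d$, and an ordinary symbol contributes $\gamma$. A small constant $\kappa>0$, independent of $\rho$, enforces the power constraint.

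## III. Weak Interference Regime ($\alpha\le1$)

### A. Achievable Sum-Rate

Suppose the encoders in $F$ send cooperative symbols of width $\gamma$, and those in $L$ zero-force them at the receivers in $F$. In a direct implementation, each encoder in $L$ is told two symbols: its own signal and the interference at its receiver. The load is then $(3m-1)\gamma$. The following construction lowers it to $(2m-1)\gamma$.

Introduce a real parameter $\theta$ and put $\mathbf M=\mathbf G^{-1}-\theta\mathbf I$. For $r,t\in\mathbb R^K$,

$$
r=\mathbf Mt\quad\Longleftrightarrow\quad \mathbf G(r+\theta t)=t.\tag{2}
$$

If $\mathbf M_{FL}$ is invertible, solving for the coordinates in $L$ shows that (2) is equivalent to

$$
\begin{pmatrix}t_L\\ r_L\end{pmatrix}=\mathbf N\begin{pmatrix}r_F\\ t_F\end{pmatrix},\qquad
\mathbf N=\begin{pmatrix}\mathbf M_{FL}^{-1}&-\mathbf M_{FL}^{-1}\mathbf M_{FF}\\ \mathbf M_{LL}\mathbf M_{FL}^{-1}&\mathbf M_{LF}-\mathbf M_{LL}\mathbf M_{FL}^{-1}\mathbf M_{FF}\end{pmatrix}.\tag{3}
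$$

From any $\mathbf N$ with invertible upper left block, one recovers $\mathbf M_{FL}$, $\mathbf M_{FF}$, $\mathbf M_{LL}$, and $\mathbf M_{LF}$ in turn. Hence, for each fixed $\theta$, the map $\mathbf G\mapsto\mathbf N$ is a diffeomorphism between open sets of full measure. By Fubini's theorem, for almost every $\mathbf G$ there is a $\theta$ such that $(\mathbf N,\theta)$ is good. Fix it, and take $\mathcal A,\mathcal B$ of width $\gamma$ with $\xi$ listing the entries of $\mathbf N$.

The conference runs on $\mathcal S(\gamma)$:

1. Each encoder $j\in F$ has two data symbols $r_j,t_j\in\mathcal A$. If $j<m$, it sends them to encoder $m$.
2. Encoder $m$ evaluates (3) and sends $(r_i,t_i)$ to each $i\in L$. By Lemma 1(b), this pair lies in $\mathcal B^2$.
3. Every encoder forms its cooperative symbol $v_i=r_i+\theta t_i$.

Each link carries one of at most $|\mathcal B|^2\le\rho^\gamma$ values per channel use, as required. By (2),

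$$
\sum_{j\ne i}g_{ij}v_j=t_i-g_{ii}v_i\qquad\text{for every }i.\tag{4}
$$

A receiver that decodes $v_i$ also learns $t_i$, by Lemma 1(c). It can therefore remove all the cooperative interference.

### B. Power Allocation

Let $\alpha\le2/3$, and set

$$
\omega=(2\alpha-1)^+,\qquad \gamma=\min\Big\{\frac{\beta}{K-1},\ \alpha,\ 2-3\alpha\Big\}.
$$

User $i$ also has two ordinary symbols: a common symbol $w_i$ of width $\omega$ and a private symbol $u_i$ of width $1-\alpha$. It transmits

$$
x_i=\kappa\,(w_i+\rho^{-\omega}v_i+\rho^{-\alpha}u_i).
$$

By (4),

$$
\frac{y_i-z_i}{\kappa}=\rho g_{ii}w_i+\rho^{1-\omega}g_{ii}v_i+\rho^\alpha\sum_{j\ne i}g_{ij}w_j+\rho^{\alpha-\omega}(t_i-g_{ii}v_i)+\rho^{1-\alpha}g_{ii}u_i+O(1).
$$

Receiver $i$ decodes and subtracts in the following order. Steps 1 and 3 are omitted if $\omega=0$.

1. It decodes $w_i$. The other terms are $O(\rho^{1-\omega})$ because $\alpha\le2/3$.
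2. It decodes $(r_i,t_i)$ and removes the second and fourth terms. The terms after the second are $O(\rho^{\max(\alpha,1-\alpha)})$, and $1-\omega-\max(\alpha,1-\alpha)=\min(\alpha,2-3\alpha)\ge\gamma$.
3. It decodes $\sum_{j\ne i}g_{ij}w_j$. This is possible because $\alpha-\omega=1-\alpha$.
4. It decodes $u_i$.

Every user obtains $\omega+1-\alpha$, and each user in $F$ obtains $\gamma$ more. Thus

$$
\underline d\ge K\max(\alpha,1-\alpha)+m\gamma=D_K(\alpha,\beta),\qquad \alpha\le2/3.\tag{5}
$$

For moderate $\alpha$, no conference is needed. Appendix A proves the next lemma by combining the multilevel coding idea of [5] with Lemma 1.

**Lemma 2.** *For almost every $\mathbf G$ and all $2/3\le\alpha\le2$, one has $\underline d\ge m\max(2-\alpha,\alpha)$ without cooperation.*

### C. Upper Bounds

The bounds in this subsection hold for all $\alpha\ge0$, all regular $\mathbf G$, and every network of load at most $\beta$.

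For each $\rho$, take a code of length $n$, with $n\to\infty$ and error probability tending to zero as $\rho\to\infty$. Signals now denote sequences of length $n$. Entropy and mutual information are measured in units of $n\log\rho$, and $d_i=R_i/\log\rho$, where $R_i$ is the rate of user $i$. The signs $\lesssim$ and $\approx$ hide terms that vanish as $\rho\to\infty$.

For $e\ge0$, a ball of radius $O(\sqrt n\rho^e)$ contains at most $O(\rho^e)^n$ points of $\mathbb Z^n$. Hence an integer sequence $X$ satisfies

$$
H(X\mid Y)\lesssim e\quad\text{if $Y$ determines $X$ to within distance }O(\sqrt n\rho^e).\tag{6}
$$

Define $\tilde y_i=\lfloor y_i-z_i\rfloor$ and $s_i=\lfloor\rho^\alpha x_i\rfloor$ componentwise. The sequence $y_i-\tilde y_i$ is the output of a Gaussian channel whose inputs lie in $[0,1)$. Therefore $I(W_i;y_i\mid\tilde y_i)\approx0$, and Fano's inequality gives $d_i\lesssim I(W_i;\tilde y_i)$.

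*1) Genie-aided bound:* Put

$$
\lambda_i=I(W_i;s_i),\qquad \mu_i=H(\tilde y_i\mid V_i).
$$

Give $s_i$ to receiver $i$, in the manner of [1], [2]. Since $V_i$ determines $(W_i,s_i)$, (6) yields

$$
d_i\lesssim\lambda_i+H(\tilde y_i\mid s_i)-H(\tilde y_i\mid s_i,W_i)\lesssim\max(\alpha,1-\alpha)+\lambda_i-\mu_i.\tag{7}
$$

For a set $A$ of users, let $q_A$ collect the messages on the links from $A$ to $\bar A$. Let $c(A)$ be the total multiplexing gain of those links. The views $V_{\bar A}$ are functions of $(W_{\bar A},q_A)$.

If $|A|=m$, then $\mathbf G_{\bar AA}$ is invertible. So $(\tilde y_{\bar A},V_{\bar A})$ determines each entry of $s_A$ to within $O(1)$. Consequently,

$$
\sum_{i\in\bar A}\mu_i\ge H(\tilde y_{\bar A}\mid V_{\bar A})\gtrsim H(s_A\mid V_{\bar A})\gtrsim H(s_A\mid W_{\bar A})-c(A)\ge\sum_{j\in A}\lambda_j-c(A).\tag{8}
$$

The last step uses $H(s_A\mid W_{\bar A})=I(W_A;s_A\mid W_{\bar A})$ and the independence of the messages.

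Average (8) over all sets $A$ of size $m$. A given user is in $A$ with probability $1/2$. A given link goes from $A$ to $\bar A$ with probability $m/(2(K-1))$. Hence $\sum_i(\lambda_i-\mu_i)\lesssim m\beta/(K-1)$, and (7) gives

$$
\overline d\le K\max(\alpha,1-\alpha)+\frac{m\beta}{K-1}.\tag{9}
$$

*2) Cognitive bound:* Because the links are unidirectional, $x_F$ is a function of $W_F$. Since $\mathbf G_{FL}$ is invertible, $(\tilde y_F,W_F)$ determines each entry of $x_L$ to within $O(\rho^{-\alpha})$. It therefore determines each entry of $\tilde y_L$ to within $O(\rho^{(1-\alpha)^+})$. Moreover,

$$
\sum_id_i\lesssim I(W_F;\tilde y_F)+H(\tilde y_F,\tilde y_L\mid W_F)=H(\tilde y_F)+H(\tilde y_L\mid\tilde y_F,W_F).
$$

Applying (6) to both terms gives

$$
\overline d\le m\max(1,\alpha)+m(1-\alpha)^+=m\max(2-\alpha,\alpha).\tag{10}
$$

## IV. Strong Interference Regime ($\alpha>1$)

### A. Achievable Sum-Rate

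Lemma 2 covers $\alpha\le2$. Let $\alpha>2$ and $\gamma=\min\{\beta/m,\alpha-2\}$. In this scheme encoder $K$ relays for all other users. Define $\eta_1=1$ and $\eta_j=-g_{1K}/g_{1j}$ for $1<j<K$. For $j<K$ and $j\ne i$, put

$$
\xi_{ij}=\theta\Big(1+\frac{\eta_jg_{ij}}{g_{iK}}\Big)\quad(i<K),\qquad \xi_{Kj}=\theta\eta_jg_{Kj}.
$$

Note that $\xi_{1j}=0$. Let $\xi$ list the $\xi_{ij}$ with $i\ge2$. Fix $\theta\neq0$ and nonzero values for the first row and last column of $\mathbf G$. Then each entry of $\xi$ is a nonconstant affine function of the corresponding $g_{ij}$ alone. Hence, for almost every $\mathbf G$, some $\theta$ makes $(\xi,\theta)$ good. Take the associated sets $\mathcal A,\mathcal B$ of width $\gamma$.

User $1$ has two data symbols $p_0,p_1\in\mathcal A$, and each user $1<j<K$ has one data symbol $p_j\in\mathcal A$. All of them are sent to encoder $K$, at load $K\gamma/2\le\beta$. Set

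$$
v_K=p_0+\theta\sum_{j=1}^{K-1}p_j,\qquad v_j=\theta\eta_jp_j\quad(j<K).
$$

For $i<K$,

$$
\sum_{j\ne i}g_{ij}v_j=g_{iK}(b_i+\theta p_i),\qquad b_i=p_0+\sum_{1\le j<K,\ j\ne i}\xi_{ij}p_j\in\mathcal B .
$$

In particular, $b_1=p_0$. At receiver $K$ the corresponding sum is $\sum_{1\le j<K}\xi_{Kj}p_j\in\mathcal B$.

Each user also has an ordinary symbol $w_i$ of width $1$, and transmits $x_i=\kappa(w_i+\rho^{-1}v_i)$. Then

$$
\frac{y_i-z_i}\kappa=\rho^\alpha\sum_{j\ne i}g_{ij}w_j+\rho^{\alpha-1}\sum_{j\ne i}g_{ij}v_j+\rho g_{ii}w_i+O(1).
$$

Since $\gamma\le\alpha-2$, the three terms can be decoded from left to right. Every receiver obtains $w_i$, each receiver $i<K$ obtains $p_i$, and receiver $1$ also obtains $p_0$. Thus

$$
\underline d\ge K+m\gamma=D_K(\alpha,\beta),\qquad\alpha>2.\tag{11}
$$

### B. Upper Bounds

The messages $(W_j)_{j\ne i}$ together with $q_{\{i\}}$ determine all inputs other than $x_i$. By (6),

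$$
d_i\lesssim H\big(\tilde y_i\mid (W_j)_{j\ne i}\big)\lesssim c(\{i\})+1 .
$$

Summing over $i$ gives, for every $\alpha$,

$$
\overline d\le K+\beta.\tag{12}
$$

## V. GDOF Analysis

**Theorem 1.** *Let $K$ be even.*

*(a) For every regular $\mathbf G$ and all $\alpha,\beta\ge0$, every network of load at most $\beta$ has $\overline d\le D_K(\alpha,\beta)$.*

*(b) For almost every $\mathbf G$ and all $\alpha,\beta\ge0$, some network of load at most $\beta$ has $\underline d=\overline d=D_K(\alpha,\beta)$. For $\alpha\le2$, the star $\mathcal S(\beta/(K-1))$ is such a network.*

*Proof:* Part (a) combines (9), (10), and (12). Part (b) follows from (a), (5), Lemma 2, and (11). The exceptional null sets do not depend on $\alpha$ or $\beta$. ∎

For almost all gains, the least load that attains the GDOF of unlimited unidirectional cooperation is therefore

$$
\beta^*=\begin{cases}(K-1)\min(\alpha,2-3\alpha),&\alpha\le2/3,\\ 0,&2/3\le\alpha\le2,\\ \frac K2(\alpha-2),&\alpha\ge2.\end{cases}
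$$

The only property of the conference used in (9) and (12), besides its rates, is that $V_{\bar A}$ is a function of $(W_{\bar A},q_A)$. This also holds for two-way conferences with any number of rounds. Hence such conferences give no further GDOF when $\beta\le\beta^*$.

The saturation level equals $K\max(1,\alpha)-K\alpha/2$. With identical cross gains and $\alpha\ne1$, it is $K\max(1,\alpha)-\alpha$ [6]. For $K>2$, identical gains are thus exceptional.

For odd $K$, one may silence a user or add an idle one. This places the optimal GDOF between $D_{K-1}(\alpha,\beta)$ and $D_{K+1}(\alpha,\beta)$ for almost all gains.

## VI. Rational Channel Gains

Let $0<\alpha\le1/2$. Without cooperation, the GDOF is $K(1-\alpha)$ for every regular $\mathbf G$, by (9) and treating interference as noise. By Theorem 1, the star $\mathcal S(\alpha)$ raises it to $\frac K2(2-\alpha)$ for almost every $\mathbf G$. One might hope to reach this value under rank conditions alone, as with zero-forcing and dirty paper coding. The next theorem rules this out.

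**Theorem 2.** *For each even $K\ge8$ there is a nonzero polynomial $\Pi$ with the following property. If $\mathbf G$ has rational entries, $\Pi(\mathbf G)\ne0$, and $0<\alpha\le1/2$, then the star $\mathcal S(\alpha)$ has*

$$
\overline d<\tfrac K2(2-\alpha).
$$

*Proof:* The proof is given in Appendix B. ∎

In particular, $\overline d$ for this network is discontinuous in $\mathbf G$ at a dense set of points.

## VII. Conclusion

For an even number of users and almost all gains, (1) is the exact trade-off between sum GDOF and unidirectional cooperation. The two-user exchange rate of [1] persists for $\alpha>2$. For $\alpha<2/3$ the cost below saturation rises to $2-2/K$, and a one-way star attains it. The exact trade-off for odd $K$ remains open. So does the question whether a different network of the same load avoids the loss in Theorem 2.

## Appendix A: Proof of Lemma 2

For $\alpha=1$, let $\xi$ list the numbers $\xi_{ij}=\theta g_{ij}/g_{ii}$, $i\ne j$. For almost every $\mathbf G$, some $\theta\neq0$ makes $(\xi,\theta)$ good. User $i$ sends $\kappa p_i$, with $p_i\in\mathcal A$ and width $1$. The noiseless output of receiver $i$ is

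$$
\frac{\kappa\rho g_{ii}}{\theta}\Big(\sum_{j\ne i}\xi_{ij}p_j+\theta p_i\Big).
$$

It decodes $p_i$, which gives $1/2$ per user as in [10].

Now let $\alpha\ne1$. Take a large integer $k$, put $\gamma=|1-\alpha|/k$, and let $\nu$ be the largest even integer not exceeding $\alpha/\gamma$. Since $2/3\le\alpha\le2$, one has $\nu\ge2k$. Let $\mathbf S$ shift the coordinates of $\mathbb R^\nu$ by $k$ places towards higher indices, discarding the overflow.

There is a $\nu\times\nu/2$ zero-one matrix $\mathbf E$, with at most one $1$ in each row, such that $[\mathbf E,\mathbf{SE}]$ is invertible. To construct it, note that $\mathbf S$ splits the standard basis into $k$ chains $e_1\to e_2\to\cdots\to0$, each of length at least two.

- From a chain of even length, take the columns $e_1,e_3,\dots$.
- The chains of odd length can be paired, because $\nu$ is even. From a pair $e_1,\dots,e_{2p+1}$ and $f_1,\dots,f_{2p'+1}$, take the columns $e_1,e_3,\dots,e_{2p-1}$, then $f_1$ and $e_{2p+1}+f_2$, and finally $f_4,f_6,\dots,f_{2p'}$.

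In both cases, the chosen columns and their shifts form a basis for the span of the chains involved.

User $i$ has a vector $w_i$ of $\nu/2$ ordinary symbols of width $\gamma$, and an ordinary symbol $u_i$ of width $(1-\alpha)^+$. It transmits

$$
x_i=\kappa\Big(\sum_{l=0}^{\nu-1}\rho^{-l\gamma}(\mathbf Ew_i)_l+\rho^{-\alpha}u_i\Big).
$$

Put $w_i'=\sum_{j\ne i}g_{ij}w_j$. Then

$$
\frac{y_i-z_i}{\kappa\rho^{\max(1,\alpha)}}=\sum_{l=0}^{\nu-1}\rho^{-l\gamma}\zeta_l+O(\rho^{-\nu\gamma}),
\qquad
\zeta=\begin{cases}g_{ii}\mathbf Ew_i+\mathbf{SE}w_i',&\alpha<1,\\ \mathbf Ew_i'+g_{ii}\mathbf{SE}w_i,&\alpha>1.\end{cases}
$$

Each $\zeta_l$ lies in $\mathcal B+\theta\mathcal B$, so these entries can be decoded successively. Inverting $[\mathbf E,\mathbf{SE}]$ gives $w_i$ and $w_i'$. The receiver subtracts their entire contribution and decodes $u_i$. Each user obtains $\nu\gamma/2+(1-\alpha)^+$, which tends to $\frac12\max(2-\alpha,\alpha)$ as $k\to\infty$. ∎

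## Appendix B: Proof of Theorem 2

For finitely supported random variables in an abelian group, the Ruzsa distance is

$$
\operatorname{dist}(X,Y)=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),
$$

where $X',Y'$ are independent copies of $X,Y$. It is nonnegative, symmetric, and invariant under automorphisms. Two results of Tao are used.

**(T1)** [14, Theorem 1.10] The distance obeys the triangle inequality, and $\operatorname{dist}(X,-Y)\le3\operatorname{dist}(X,Y)$.

**(T2)** [14, Theorem 3.1] Suppose $I(X;Y)\le\delta$ and $H(X+Y)\le\frac12H(X)+\frac12H(Y)+\delta$. Draw $(x,y)$ from the law of $(X,Y)$. Let $X^*$ have the law of $X$ given $Y=y$, and let $Y^*$ have the law of $Y$ given $X=x$. Then $\mathbb E\operatorname{dist}(X^*,-Y^*)\le8\delta$.

The polynomial $\Pi$ is the product of all minors of $\mathbf G$ and one further factor, specified in Step 3. Suppose the conclusion fails. Then some sequence of codes, with $\rho\to\infty$, has $\sum_id_i\to m(2-\alpha)$. Use the notation of Section III-C, and pass to a subsequence on which all $\lambda_i$ and $\mu_i$ converge.

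*Step 1: Every encoder knows the interference at its receiver.* In this step $\lambda_i,\mu_i$ denote the limits. By (7), $\sum_i(\lambda_i-\mu_i)\ge m\alpha$. Thus the average of (8) is tight, and so is every instance of (8).

On the star, $c(A)=\alpha|A\cap F|$ whenever $|A|=m$. This is clear if $m\notin A$. If $m\in A$, it follows from $|L\setminus A|=|A\cap F|$. With $\mu=\sum_i\mu_i$, equality in (8) reads

$$
\sum_{j\in A}\big(\lambda_j+\mu_j-\alpha\mathbf 1_{\{j\in F\}}\big)=\mu\qquad\text{whenever }|A|=m .
$$

Hence every summand equals $\mu/m$. By (6), $\lambda_j\le\alpha$, so $\mu_j\ge\mu/m$ for all $j\in F$. These $m$ terms exhaust $\mu$. Therefore $\lambda_j=\alpha$ on $F$, while $\mu_i=0$ and $\lambda_i=\mu/m$ on $L$.

The messages $W_1,\dots,W_{K-1}$ determine $V_1,\dots,V_{K-1}$. Since $g_{K-1,K}\ne0$,

$$
\mu_{K-1}\gtrsim H(\tilde y_{K-1}\mid W_1,\dots,W_{K-1})\gtrsim H(s_K\mid W_1,\dots,W_{K-1})\gtrsim\lambda_K .
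$$

Both $K-1$ and $K$ belong to $L$, so $\mu=0$. Thus every $\mu_i$ is zero.

*Step 2: Each leaf has small entropy.* Define

$$
J_i=\sum_{j\ne i}g_{ij}s_j,\qquad Z_i=(s_i,\ g_{ii}s_i+J_i)\in(\mathbb Q^2)^n .
$$

A fixed multiple of $J_i$ is an integer sequence, and $(\tilde y_i,V_i)$ determines its entries to within $O(1)$. By (6) and Step 1, $H(J_i\mid V_i)\approx0$ for every $i$.

Let $i$ be a leaf, and let $q$ be the message on its only link. Both $V_i$ and $(V_j)_{j\ne i}$ determine $q$, and they are conditionally independent given $q$. Hence

$$
H(J_i\mid q)=H(J_i\mid V_i)\approx0,\qquad
H(s_i\mid q)=H\big(s_i\mid (V_j)_{j\ne i}\big)\le H(J_m\mid V_m)\approx0 .
$$

It follows that

$$
H(Z_i)\lesssim H(q)\lesssim\alpha\qquad\text{for every leaf }i.\tag{13}
$$

*Step 3: Three sums have small entropy.* By regularity, the linear map $s=(s_1,\dots,s_K)\mapsto Z_A$ is invertible whenever $|A|=m$. Put

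$$
X=Z_1,\qquad Y=Z_2,\qquad T=(Z_{m+1},\dots,Z_{K-2}).
$$

These involve $m$ leaves, and $H(X,Y,T)=H(s)\ge\sum_j\lambda_j\approx m\alpha$. By (13), each of these leaves has entropy $\approx\alpha$ and has mutual information $\approx0$ with the rest of them. Also $H(s_1)\ge\lambda_1\approx\alpha$. Therefore

$$
H(X\mid T)\approx H(Y\mid T)\approx H(s_1\mid Y,T)\approx\alpha,\qquad I(X;Y\mid T)\approx0 .\tag{14}
$$

Since $m\ge4$, there are three more leaves, $(i_0,i_1,i_2)=(3,K-1,K)$. For $l=0,1,2$,

$$
Z_{i_l}=P_lX+Q_lY+(\text{a linear function of }T),
$$

where $P_l,Q_l$ are rational $2\times2$ matrices acting at each time index. They are invertible, because replacing $X$ or $Y$ by $Z_{i_l}$ again gives a set of $m$ nodes. With $E_l=P_l^{-1}Q_l$, (13) gives

$$
H(X+E_lY\mid T)\lesssim\alpha.\tag{15}
$$

Let $U_1=E_1E_0^{-1}$ and $U_2=E_2E_0^{-1}$. The determinant of $I,U_1,U_2,U_1U_2$, viewed as vectors in $\mathbb R^4$, is a rational function of $\mathbf G$. Its numerator is the last factor of $\Pi$.

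This function is not identically zero. Indeed, apply (3) with $\theta=0$ and with the $m$ leaves in $(X,Y,T)$ in the role of $F$. Up to row order, the six matrices $P_l,Q_l$ are disjoint submatrices of $\mathbf N$, and $\mathbf N$ ranges over a set of full measure. The determinant is nonzero near $U_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $U_2=U_1^{\mathsf T}$.

Thus, if $\Pi(\mathbf G)\ne0$, the matrices $I,U_1,U_2,U_1U_2$ span all rational $2\times2$ matrices over $\mathbb Q$.

*Step 4: The contradiction.* Draw $(x,y,\tau)$ from the law of $(X,Y,T)$. Let $X^*$ have the law of $X$ given $(Y,T)=(y,\tau)$, and let $Y^*$ have the law of $Y$ given $(X,T)=(x,\tau)$. Below, $\mathbb E$ averages over this draw.

Under the conditional law given $T=\tau$, put

$$
\delta_l=H(X+E_lY)-\tfrac12H(X)-\tfrac12H(Y)+2I(X;Y).
$$

Since $H(X+E_lY)\ge\max\{H(X\mid Y),H(Y\mid X)\}$, the pair $(X,E_lY)$ satisfies both hypotheses of (T2) with $\delta=\delta_l$. By (14) and (15), $\mathbb E\delta_l\approx0$. Hence $\mathbb E\operatorname{dist}(X^*,-E_lY^*)\approx0$ for $l=0,1,2$. The triangle inequality and invariance give

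$$
\begin{aligned}
\operatorname{dist}(X^*,U_lX^*)&\le\operatorname{dist}(X^*,-E_lY^*)+\operatorname{dist}(X^*,-E_0Y^*),\qquad l=1,2,\\
\operatorname{dist}(X^*,U_1U_2X^*)&\le\operatorname{dist}(X^*,U_1X^*)+\operatorname{dist}(X^*,U_2X^*),\\
\operatorname{dist}(X^*,X^*)&\le2\operatorname{dist}(X^*,U_1X^*).
\end{aligned}
$$

Let $X_0,X_1,X_2,X'$ be independent copies of $X^*$. For a fixed rational $2\times2$ matrix $E$, put

$$
\phi(E)=H(X_0+EX')-H(X^*)\ge0,
$$

and call $E$ *negligible* if $\mathbb E\phi(E)\approx0$. For invertible $E$, one has $\phi(-E)=\operatorname{dist}(X^*,EX^*)$, and $\phi(E)\le3\phi(-E)$ by (T1). So $\pm I$, $\pm U_1$, $\pm U_2$, and $\pm U_1U_2$ are negligible.

Sums of negligible matrices are negligible. To see this, consider the tuples

$$
(X_0-X_1-X_2,\ X_1+EX',\ X_2+E'X')\qquad\text{and}\qquad(X_0,X').
$$

Each determines $X_0+(E+E')X'$, and together they determine all four copies. Submodularity of entropy gives

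$$
\phi(E+E')\le\phi(E)+\phi(E')+H(X_0-X_1-X_2)-H(X^*)\le\phi(E)+\phi(E')+2\phi(-I).
$$

The last step uses $I(X_2;X_0-X_1-X_2)\le I(X_2;X_0-X_2)=\phi(-I)$.

By Step 3, there is a positive integer $k$, depending only on $\mathbf G$, such that $E=\left(\begin{smallmatrix}0&0\\k&0\end{smallmatrix}\right)$ is an integer combination of $I,U_1,U_2,U_1U_2$. This $E$ is therefore negligible.

On the other hand, write $X_0=(a,b)$ and $X'=(a',b')$. Then

$$
H(X_0+EX')=H(a,\ b+ka')\ge H(a)+H(b+ka'\mid a,b)=2H(a).
$$

Averaging and using (14),

$$
\mathbb E\phi(E)\ge2H(s_1\mid Y,T)-H(X\mid Y,T)\gtrsim\alpha>0 .
$$

This contradicts the negligibility of $E$. ∎
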